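# Learning Linear Q-Functions Offline in Nearly Optimal Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning a policy from logged data is a basic requirement for using reinforcement learning where experiments are costly. When the optimal action-value function is linear and the data satisfy pushforward concentrability, polynomially many samples suffice. Known algorithms, however, take time exponential in the dimension or in the horizon. Here, we nearly determine how much computation the task requires. Let $H$ be the horizon and let $N$ bound the dimension, the horizon, the concentrability coefficient and the inverse accuracy. We give an algorithm, based on recalibrating each least-squares fit, that runs in time $N^{O(\sqrt H)}$ and never exceeds $\exp(O(H^{1/3}\log^{4/3}N))$. Conversely, a polynomial-time algorithm would solve learning parity with noise in dimension $\ell$ in time $2^{O(\sqrt{\ell\log\ell})}$. Any exponent $o(\sqrt{H/\log H})$ would improve on the Blum–Kalai–Wasserman algorithm. The lower bounds hold even if the learner may also interact with the environment.

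## 1 Introduction

Many sequential decision problems, such as choosing a course of treatment or managing an inventory, must be solved from records collected in advance. The usual approach is to fit the optimal action-value function $Q^*$ and act greedily. This work studies the running time of that task when $Q^*$ is linear in known features.

Most efficient methods need *Bellman completeness*: the backup of every linear function must again be linear. This assumption is hard to justify, and adding features can destroy it. We assume only *realizability*, meaning that $Q^*$ itself is linear.

**Background.** Xie and Jiang (2021) showed that realizability gives polynomial sample complexity under *pushforward concentrability*. This condition says that the data cover every one-step transition up to a factor $C$. Their algorithm, BVFT, holds a tournament among all candidate functions, and they point out that it is computationally inefficient. With $d$ features and horizon $H$, it takes time $\exp(\tilde O(dH))$. Least-squares value iteration is fast per sample, but its error bound grows by $\sqrt C$ at every step, for a total cost of $C^{O(H)}$. To our knowledge, it has remained open whether a polynomial-time algorithm exists, or even one that is subexponential in both $d$ and $H$.

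**Regression without amplification.** Suppose the regression target is uniformly within $\eta$ of a linear function. Least squares is then accurate on average, but it can err by much more than $\eta$ on a small region, and the preceding step may lead into exactly that region. We repair the fit by making it *calibrated*. We sort inputs into buckets by the value of a correction term, and require the residual in each bucket to be uncorrelated with low-degree polynomials of the features. The error then exceeds $\eta$ only slightly, except on a region too small to matter.

**Example.** Consider a trial with $H$ stages that assigns treatments uniformly at random. Suppose that no history or treatment changes the probability of any next patient state by more than a factor of three. Exploration is then no obstacle, and a trial of polynomial size determines a nearly optimal regime. Our lower bound shows that computing this regime can still take superpolynomial time.

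**Contributions.** With $N$ an upper bound on $d$, $H$, $C$ and $1/\varepsilon$, we:

- Give a regression procedure whose error amplification can be made arbitrarily close to one, at a cost set by a polynomial degree (Lemma 3).
- Use it to learn an $\varepsilon$-optimal policy in time $\exp\big(O(\min\{\sqrt H\log N,\ H^{1/3}\log^{4/3}N\})\big)$ (Theorem 1).
- Rule out polynomial time, assuming that learning parity with noise cannot be solved in time $2^{O(\sqrt{\ell\log\ell})}$ (Corollary 1a).
- Show that the exponent $\sqrt H$ is optimal up to a factor $O(\sqrt{\log H})$, unless the best known exponent for that problem can be improved (Corollary 1b).

## 2 Background

We write $[K]=\{1,\dots,K\}$ and $z_+=\max\{z,0\}$, and $\mathbb I_E$ for the indicator of $E$. Unmarked norms are Euclidean or operator norms, and $\|v\|_A^2=v^\top Av$. For sign vectors, $a\circ z$ is the coordinatewise product and $\chi_S(z)=\prod_{i\in S}z_i$.

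### 2.1 Markov Decision Processes

An episode has $H$ steps and starts at $s_1\sim P_0$. At step $h$, the agent takes an action $a_h\in\mathcal A$, receives a random reward $r_h\in[-1,1]$, and moves to $s_{h+1}\sim P_h(\cdot\mid s_h,a_h)$. The state space is finite but may be exponentially large. The optimal values satisfy

$$Q^*_h(s,a)=\mathbb E[r_h+V^*_{h+1}(s_{h+1})\mid s,a],\qquad V_h^*(s)=\max_aQ^*_h(s,a),\qquad V^*_{H+1}=0 .$$

Let $J(\pi)$ be the expected total reward of a policy $\pi$, and let $J^*$ be its maximum. Telescoping gives

$$J^*-J(\pi)=\sum_{h=1}^H\mathbb E_\pi\big[V_h^*(s_h)-Q_h^*(s_h,a_h)\big].\tag{1}$$

### 2.2 Chebyshev Polynomials

Let $T_0=1$, $T_1(z)=z$ and $T_{k+1}(z)=2zT_k(z)-T_{k-1}(z)$. We use the following standard facts.

- $|T_k|\le1$ on $[-1,1]$, and $T_k$ is an odd function when $k$ is odd.
- $T_k$ increases on $[1,\infty)$, and $T_k(1+\kappa)\ge\frac12(1+\sqrt\kappa)^k$ for $\kappa>0$.
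- The absolute values of the coefficients of $T_k$ sum to at most $3^k$.

### 2.3 Learning Parity with Noise

**Definition 1.** In the problem $\mathrm{LPN}_\ell$, an algorithm may draw any number of independent samples $(v,y)$, with $v$ uniform in $\mathbb F_2^\ell$. In the *planted* case, $y=(-1)^{\langle\xi,v\rangle}e$ for a fixed secret $\xi$ and an independent sign $e$ with $\Pr[e=-1]=1/4$. In the *random* case, $y$ is an independent uniform sign. The algorithm must identify the case with probability at least $2/3$.

The best known running time is $2^{O(\ell/\log\ell)}$ (Blum, Kalai, and Wasserman 2003). Multiplying each label by $(-1)^{\langle\xi',v\rangle}$, for one uniform $\xi'$, makes the secret uniform. Appending random coordinates to $v$ reduces a smaller dimension to a larger one.

## 3 Offline Learning with a Linear Q-Function

The learner is given a feature map $\phi_h(s,a)\in\mathbb R^d$ with $\|\phi_h\|\le1$. For each $h$, it can draw independent tuples generated as follows:

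1. A pair $(s,a)$ is drawn from an unknown distribution $\mu_h$.
2. The environment produces a reward $r$ and a next state $s'$.
3. The learner observes $(s,a,r,s')$.

**Definition 2.** Let $N\ge3$ be an integer. An instance has *size* $N$ if $d,H,C,1/\varepsilon\le N$ and the following conditions hold.

(a) *Realizability:* $Q_h^*=\langle\phi_h,\theta_h\rangle$ with $\|\theta_h\|\le N$, for every $h$.

(b) *Pushforward concentrability:* $P_0(s')\le C\mu_1(s',a')$ and $P_h(s'\mid s,a)\le C\mu_{h+1}(s',a')$ for all $h<H$ and all $s,a,s',a'$.

Xie and Jiang (2021) assume separate bounds $P(s'\mid s,a)\le C_{\mathcal S}\,\mu(s')$ and $\mu(a\mid s)\ge1/C_{\mathcal A}$. These imply (b) with $C=C_{\mathcal S}C_{\mathcal A}$. Summing (b) over $(s',a')$ shows that $|\mathcal A|\le C$.

We count bit operations. States, rewards and features have $\mathrm{poly}(N)$-bit descriptions, and features are computable in time $\mathrm{poly}(N)$.

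**Definition 3.** A learner *runs in time $T$* if it halts within $T$ steps and outputs a policy $\pi$ that computes each action within $T$ steps, such that $J(\pi)\ge J^*-\varepsilon$ with probability at least $2/3$.

## 4 Algorithms for Offline Learning

We first treat a single regression problem. We observe independent pairs $(x,y)$ with $x\sim\mu$ and $|y|\le2N$. There is an unknown function $Q=\langle\phi,\theta\rangle$, with $\|\theta\|\le N$ and $|Q|\le N$, such that

$$\mathbb E[y\mid x]=Q(x)+\eta\,e(x),\qquad |e(x)|\le1\ \text{ for all }x.\tag{2}$$

The level $\eta\in(0,1]$ is known. We want a predictor whose error is rarely much larger than $(1+\kappa)\eta$, for a chosen $\kappa>0$.

Algorithm 1 begins with a ridge fit $f_0$ and learns a correction $u$ on the scale $\eta$. It splits the range of $u$ into buckets. Whenever the residual in some bucket correlates with a monomial of the features, it adjusts $u$ there.

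The buckets are useful because, within one of them, the error of the final predictor is an affine function of the features. Any polynomial of that unknown error is therefore a combination of tests that the predictor has passed. We will choose a polynomial that is very large wherever the error is too large.

**Notation.** Let $k$ be the smallest odd integer with $(1+\sqrt\kappa)^k\ge12N^2$, and set

$$R=20N^3,\quad U=11R,\quad \Gamma=(63RN)^k,\quad M=2\Gamma U,\quad \alpha=\frac1{4M\Gamma},\quad \lambda=\frac{\eta^2}{N^2}.$$

Partition $[-U,U]$ into $M$ intervals $I_1,\dots,I_M$ of length $1/\Gamma$.

> **Algorithm 1: Calibrated regression** (parameters $\eta,\kappa$)
>
> 1. Estimate $\Sigma=\mathbb E[\phi\phi^\top]$ by a symmetric $\hat\Sigma$, and $b=\mathbb E[\phi y]$ by $\hat b$, each within $\lambda$ in norm. Put $A=\hat\Sigma+2\lambda I$, $\hat\theta=A^{-1}\hat b$ and $f_0=\langle\phi,\hat\theta\rangle$.
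> 2. Find a rational matrix $B$ with $A\preceq BB^\top\preceq4A$. Put $\psi=B^{-1}\phi$, $\mathcal G=\{x:\|\psi(x)\|\le R\}$ and $\tilde y=(y-f_0(x))/\eta$. Start with $u\equiv0$.
> 3. Repeat at most $4U^2/\alpha^2+1$ times:
>    - For each $j\in[M]$ and each monomial $p$ of degree at most $k$, form the test $t(x)=\mathbb I_{x\in\mathcal G}\,\mathbb I_{u(x)\in I_j}\,p(\psi(x)/R)$. Estimate $\mathbb E[t(\tilde y-u)]$ within $\alpha/2$ on fresh samples.
>    - If all estimates lie in $[-\alpha,\alpha]$, leave the loop.
>    - Otherwise take a test $t$ whose estimate lies outside, with sign $\sigma$. Replace $u$ by $u+\sigma\alpha t/2$, clipped to $[-U,U]$.
> 4. Let $\bar u(x)$ be the midpoint of the interval containing $u(x)$. Output $f=f_0+\eta\,\bar u\,\mathbb I_{\mathcal G}$, clipped to $[-N,N]$.

For step 2, take an $LDL^\top$ factorization of $A$ and round the square roots of the entries of $D$ up to powers of two. The function $u$ is stored as its list of updates.

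### 4.1 Accuracy of Calibrated Regression

**Assumptions.** Lemmas 1–3 assume (2) and that every estimate has its stated accuracy. We count the necessary samples afterwards.

**The initial fit.** The ridge step confines the unknown function to a bounded set on the scale $\eta$.

**Lemma 1.** *We have $\mathbb E[\psi\psi^\top]\preceq I$, and $Q-f_0=\eta\langle\psi,v\rangle$ for some $v$ with $\|v\|\le10$.*

*Proof.* We have $\Sigma+\lambda I\preceq A\preceq\Sigma+3\lambda I$. In particular $\Sigma\preceq BB^\top$, which is the first claim. By (2),

$$A(\hat\theta-\theta)=\eta\,\mathbb E[\phi e]+(\hat b-b)-(A-\Sigma)\theta .$$

If $\|w\|_A\le1$, then $\mathbb E[\langle w,\phi\rangle e]\le\|w\|_\Sigma\le1$. So the first term has $A^{-1}$-norm at most $\eta$. The other two together have $A^{-1}$-norm at most $(\lambda+3\lambda N)/\sqrt\lambda\le4\eta$. Hence $\|\hat\theta-\theta\|_A\le5\eta$. Take $v=B^\top(\theta-\hat\theta)/\eta$. ∎

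**Calibration.** Write $m(x)=\mathbb E[\tilde y\mid x]=\langle\psi(x),v\rangle+e(x)$. On $\mathcal G$ we have $|m|\le10R+1\le U$. The next lemma is the potential argument of Hébert-Johnson et al. (2018).

**Lemma 2.** *The loop ends with $|\mathbb E[t(m-u)]|\le2\alpha$ for every test $t$ formed from the final $u$.*

*Proof.* The potential $\mathbb E[\mathbb I_{\mathcal G}(m-u)^2]$ starts at no more than $U^2$. A test used for an update has $\sigma\,\mathbb E[t(m-u)]\ge\alpha/2$ and $|t|\le1$. The update therefore lowers the potential by at least $\alpha^2/2-\alpha^2/4=\alpha^2/4$, and clipping does not raise it. There are at most $4U^2/\alpha^2$ updates, so the loop is left with all estimates in $[-\alpha,\alpha]$. ∎

**Calibration limits amplification.** The following lemma is the main step of the upper bound.

**Lemma 3.** *The output of Algorithm 1 satisfies*

$$\mathbb E_\mu\big(|f-Q|-(1+\kappa)\eta\big)_+\le\eta/N^2 .$$

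*Proof.* The final clipping only reduces $|f-Q|$, so we ignore it.

By Lemma 1 and Markov's inequality, $\mu(\mathcal G^c)\le d/R^2$. By Cauchy–Schwarz, the contribution of $\mathcal G^c$ is at most

$$\eta\,\mathbb E\big[\mathbb I_{\mathcal G^c}|\langle\psi,v\rangle|\big]\le10\eta\sqrt d/R\le\eta/(2N^2).$$

On $\mathcal G$ we have $f-Q=\eta z$, where $z=\bar u-\langle\psi,v\rangle$. Within a bucket, $z$ is an affine function of $\psi/R$. Its coefficients have absolute sum at most $U+10R\sqrt d\le21RN$. Hence, within a bucket, $T_k(z)$ is a polynomial of degree at most $k$ in $\psi/R$, with coefficients of absolute sum at most $\Gamma$. In particular $|T_k(z)|\le\Gamma$ on $\mathcal G$.

Now $z-e=\bar u-m$ and $|\bar u-u|\le1/(2\Gamma)$. Applying Lemma 2 in each of the $M$ buckets gives

$$\mathbb E\big[\mathbb I_{\mathcal G}\,T_k(z)(z-e)\big]\le2\alpha M\Gamma+\tfrac12=1.\tag{3}$$

If $|z|\le1$, then $T_k(z)(z-e)\ge-2$. If $|z|>1$, then $T_k(z)$ has the sign of $z$ because $k$ is odd, so $T_k(z)(z-e)\ge T_k(|z|)(|z|-1)$. In both cases,

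$$T_k(z)(z-e)\ge T_k(1+\kappa)\,(|z|-1-\kappa)_+-2 .$$

Combining this with (3) and $T_k(1+\kappa)\ge6N^2$ gives $\mathbb E[\mathbb I_{\mathcal G}(|z|-1-\kappa)_+]\le1/(2N^2)$. Multiply by $\eta$ and add the contribution of $\mathcal G^c$. ∎

**Cost.** The number of tests, the number of rounds and $1/\alpha$ are all $N^{O(k)}$. On $\mathcal G$, Lemma 1 gives $|\tilde y-u|\le3N/\eta+21R$. By Hoeffding's inequality and a union bound, $N^{O(k)}\eta^{-O(1)}$ samples make all estimates accurate with probability at least $1-1/(3N)$.

The same expression bounds the running time and the time to evaluate $f$. All arithmetic is rational, and the terms of each empirical average can be rounded to a constant fraction of the required accuracy.

### 4.2 From Regression to Policies

> **Algorithm 2: Calibrated value iteration** (parameter $\kappa\ge1/N$)
>
> 1. Put $\eta_h=\frac{\varepsilon}{2H}(1+2\kappa)^{-h}$ for $0\le h\le H$, and $f_{H+1}=0$.
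> 2. For $h=H,\dots,1$, obtain $f_h$ from Algorithm 1 with parameters $\eta_h,\kappa$. Use the tuples of step $h$, with $x=(s,a)$ and $y=r+\max_{a'}f_{h+1}(s',a')$.
> 3. Output the policy that is greedy with respect to $f_1,\dots,f_H$.

**Lemma 4.** *With probability at least $2/3$, the following holds for every $h$. If $\nu=P_0$ and $h=1$, or if $\nu=P_{h-1}(\cdot\mid s,a)$ for some $(s,a)$ and $h>1$, then*

$$\mathbb E_{s'\sim\nu}\max_{a'}|f_h(s',a')-Q^*_h(s',a')|\le\eta_{h-1}.\tag{4}$$

*Proof.* We use backward induction. Condition (2) holds at step $H$ with $e=0$. At a step $h<H$, it follows from (4) at step $h+1$ and the Bellman equation. So Lemma 3 applies to $f_h$, except with probability $1/(3N)\le1/(3H)$.

Write $\Delta=|f_h-Q_h^*|$ and $\tau=(1+\kappa)\eta_h$. Then $\max_{a'}\Delta(s',a')\le\tau+\sum_{a'}(\Delta(s',a')-\tau)_+$. Since $\nu(s')\le C\mu_h(s',a')$, the left side of (4) is at most

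$$\tau+C\,\mathbb E_{\mu_h}(\Delta-\tau)_+\le(1+\kappa+1/N)\eta_h\le\eta_{h-1}.\qquad∎$$

We can now state our first main result.

**Theorem 1.** *For a suitable $\kappa$, Algorithm 2 learns an $\varepsilon$-optimal policy on every instance of size $N$ and horizon $H$, in time*

$$\exp\Big(O\big(\min\{\sqrt H\log N,\ H^{1/3}\log^{4/3}N\}\big)\Big).$$

*Proof.* The greedy action at $s_h$ loses at most $2\max_a|f_h-Q_h^*|(s_h,a)$. The law of $s_h$ is a mixture of the distributions in Lemma 4. By (1), $J^*-J(\pi)\le2H\eta_0=\varepsilon$.

Put $L=\ln N$. The logarithm of the running time is

$$O\big(kL+H\ln(1+2\kappa)\big),\qquad\text{where } k=O\big(1+L/\ln(1+\sqrt\kappa)\big).$$

If $H\le L^2$, take $\kappa=e^{L/\sqrt H}$. Then $k=O(\sqrt H)$ and both terms are $O(L\sqrt H)$.

If $H>L^2$, take $\kappa=(L^2/H)^{2/3}\in[1/N,1]$. Then $k=O((LH)^{1/3})$ and both terms are $O(L^{4/3}H^{1/3})$.

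In each case the bound obtained is the smaller of the two. Rounding $\kappa$ up to a power of two changes only constants. ∎

## 5 Limits of Efficient Learning

We now show that the factor $\sqrt H$ in the exponent is nearly necessary. We allow the learner to run complete episodes with actions of its choice, in addition to drawing offline tuples.

In our construction, $Q_h^*$ is a secret linear function with a tall, narrow peak. A pseudorandom reward pays for the peak, and the next step's value pays only for a much smaller remainder. The agent can reach the peak exactly when a hidden parity of the state is even. This makes $V_h^*$ depend on the parity, and the preceding step exploits that dependence by secretly biasing the parity. Each step thus magnifies a hidden signal, which starts far below the sampling noise and ends above $\varepsilon$.

### 5.1 The Hard Instances

**Notation.** Symbols introduced in this section are independent of those in Section 4. Fix positive integers $b,c,H$, and put

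$$m=bc,\qquad K=512m,\qquad \ell=bm,\qquad N=2^{K+2}.$$

We assume throughout that

$$K\le2^b,\qquad 4K\le2^c,\qquad H\le2^K.\tag{5}$$

On $\{\pm1\}^K$, define $q(z)=\big(\frac1K\sum_iz_i\big)^c$ and $\chi=\chi_{[K]}$. Call a set $S\subseteq[K]$ *medium* if $m\le|S|\le K-m$.

**Splitting the peak.** Although $q$ reaches $1$, subtracting medium parities makes it uniformly small.

**Lemma 5.** *There is a decomposition $q=g+\rho$ with $\|g\|_\infty\le2\cdot4^{-c}$ and $\rho=\sum_{S\text{ medium}}\rho_S\chi_S$. It can be computed in time $N^{O(1)}$, and $\Lambda=\sum_S|\rho_S|$ satisfies $0<\Lambda\le2^{K/2+1}$.*

*Proof.* Expectations here are over uniform $z$. By linear programming duality, the least possible $\|g\|_\infty$ is the maximum of $\mathbb E[qp]$ over functions $p$ in the span of the non-medium parities with $\mathbb E|p|\le1$.

There are at most $2(eK/m)^m\le2e^{8m}$ non-medium sets. Each Fourier coefficient of such a $p$ is at most $1$ in absolute value, so $\|p\|_\infty\le2e^{8m}$. By Hoeffding's inequality,

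$$\Pr[|q|>4^{-c}]\le2e^{-K/32}=2e^{-16m}.$$

Since $|q|\le1$ and $m\ge c$, we get $\mathbb E[qp]\le4^{-c}+4e^{-8m}\le2\cdot4^{-c}$.

The linear program has size $2^{O(K)}$. We have $\rho\ne0$ because $q(1,\dots,1)=1>\|g\|_\infty$. Finally $|\rho|\le2$, so Cauchy–Schwarz and Parseval's identity give the bound on $\Lambda$. ∎

**Sharing a secret.** We need all the medium parities to hide the same LPN secret. Identify $\mathbb F_2^b$ with the field of order $2^b$, and view $\xi\in\mathbb F_2^\ell$ as a polynomial of degree less than $m$ over that field. Let $E_i\xi\in\mathbb F_2^b$ be its value at the $i$-th of $K$ fixed distinct points, as in a Reed–Solomon code. Each $E_i$ is $\mathbb F_2$-linear. For $u\in(\mathbb F_2^b)^K$, put

$$L_Su=\sum_{i\in S}E_i^\top u_i\in\mathbb F_2^\ell .$$

**Lemma 6.** *If $S$ is medium, the linear map $u\mapsto(L_Su,L_{[K]}u)$ is onto $\mathbb F_2^\ell\times\mathbb F_2^\ell$.*

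*Proof.* Any $m$ values determine $\xi$. So $\xi\mapsto(E_i\xi)_{i\in S}$ is injective, and its transpose $L_S$ is onto. The same holds for the complement $S^c$. These two maps read disjoint blocks of $u$, and $L_{[K]}=L_S+L_{S^c}$. ∎

**The process.** A state is a pair $s=(u,w)\in(\mathbb F_2^b)^K\times\{\pm1\}^K$. The action set is $\mathcal A=\{a\in\{\pm1\}^K:\chi(a)=1\}$. Each step $h$ has its own secret $\xi_h$, which assigns to a state the hidden signs $z_h(s)$ with coordinates $w_i(-1)^{\langle E_i\xi_h,u_i\rangle}$. They are uniform when $s$ is uniform, and

$$\chi_S(z_h(s))=\chi_S(w)\,(-1)^{\langle\xi_h,L_Su\rangle}.\tag{6}$$

Put

$$\alpha_h=2^{-K-c(h-1)},\qquad \gamma=\tfrac12\big(1-(1-2/K)^c\big)\in[1/K,\,1/2].$$

The process $\mathcal M(\xi_1,\dots,\xi_H)$ starts at a uniform state. Rewards are signs, drawn independently of the next state given $(s,a)$.

- At step $h<H$, the mean reward is $\alpha_h\,\rho(a\circ z_h(s))$. The next state $s'$ has density $1+\frac t2\chi(z_{h+1}(s'))$ relative to the uniform distribution, where $t=2^{c+1}g(a\circ z_h(s))/\gamma$.
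- At step $H$, the mean reward is $\alpha_H\,q(a\circ z_H(s))$.

By Lemma 5 and (5), $|t|\le4K/2^c\le1$, so the transitions are well defined. Let $\mu_h$ be the law of $(s_h,a_h)$ under uniformly random actions, and let $\varepsilon=\alpha_1/4=1/N$.

**Lemma 7.** *For all secrets, $\mathcal M$ is an instance of size $N$, with a feature map that does not depend on the secrets. Its optimal value satisfies $J^*\ge\alpha_1/2$.*

*Proof.* Put $\beta_H=0$ and $\beta_h=\beta_{h+1}+(1-\gamma)\alpha_{h+1}$. We claim that

$$Q_h^*(s,a)=\beta_h+\alpha_h\,q(a\circ z_h(s)),\qquad V_h^*(s)=\beta_h+\alpha_h\big(1-\gamma+\gamma\chi(z_h(s))\big).\tag{7}$$

The first formula implies the second. Indeed, as $a$ ranges over $\mathcal A$, the vector $a\circ z$ ranges over all vectors with the parity of $z$. The maximum of $q$ is $1$ on even vectors. On odd vectors it is $(1-2/K)^c=1-2\gamma$, since $K$ is even.

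The first formula holds at step $H$ by definition. If (7) holds at step $h+1$, then

$$\mathbb E[V^*_{h+1}(s')\mid s,a]=\beta_h+\alpha_{h+1}\gamma t/2=\beta_h+\alpha_h\,g(a\circ z_h(s)).$$

Adding the mean reward and using $q=g+\rho$ completes the induction. In particular, $J^*=\beta_1+(1-\gamma)\alpha_1\ge\alpha_1/2$.

For the features, let $\zeta(s,a)$ have coordinates $a_iw_i(-1)^{\langle p,u_i\rangle}$, indexed by $(i,p)\in[K]\times\mathbb F_2^b$. Set $\phi=2^{-m-1}(1,\zeta^{\otimes c})$. Then $d=1+(K2^b)^c\le1+4^m\le N$ and $\|\phi\|\le1$.

Let $\omega_h$ equal $1/K$ at the indices $(i,E_i\xi_h)$ and zero elsewhere. By (7), $Q^*_h=\langle\phi,\theta_h\rangle$ for $\theta_h=2^{m+1}(\beta_h,\alpha_h\omega_h^{\otimes c})$. Moreover, $\|\theta_h\|\le2^{m+2}\alpha_1\le1$.

Finally, all transition densities lie in $[1/2,3/2]$, and hence so do the densities of the state marginals of the $\mu_h$. Concentrability holds with $C_{\mathcal S}=3$ and $C_{\mathcal A}=2^{K-1}$, so $C\le N$. ∎

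### 5.2 Hardness of Learning

**Hybrids.** For $0\le j\le H$, define an environment $\mathcal M_j$ with independent uniform secrets.

- At steps $h\le j$, the state is drawn as in $\mathcal M$, and the reward is a sign with mean $\alpha_h\rho(a\circ z_h(s))$.
- At steps $h>j$, the state and the reward are uniform and independent of the past.

Every policy has value zero in $\mathcal M_0$. The environment $\mathcal M_H$ differs from $\mathcal M$ only in the mean of the last reward, by at most $\alpha_H$. In $\mathcal M_j$, the secret $\xi_j$ enters only through noisy parities, which allows the following simulation.

**Lemma 8.** *Let $j\in[H]$. Given an $\mathrm{LPN}_\ell$ oracle with a uniform secret, one can simulate an interactive environment in time $N^{O(1)}$ per episode. The environment is $\mathcal M_j$ in the planted case and $\mathcal M_{j-1}$ in the random case.*

*Proof.* The simulator draws $\xi_1,\dots,\xi_{j-1}$ once. With these it generates the steps before $j$ and computes the parameter $t$ of the transition into step $j$, taking $t=0$ if $j=1$. The steps after $j$ need no secrets. In each episode, it generates step $j$ as follows.

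1. Draw a medium set $S$ with probability $|\rho_S|/\Lambda$, a sign $\sigma$ with mean $t$, and two fresh oracle samples $(v,y)$ and $(v',y')$.
2. Draw $u$ uniformly subject to $L_Su=v$ and $L_{[K]}u=v'$. Draw $w$ uniformly subject to $\chi(w)=\sigma y'$. Reveal $s=(u,w)$.
3. On action $a$, put $Y=\operatorname{sign}(\rho_S)\,\chi_S(a\circ w)\,y$. With probability $2\alpha_j\Lambda\le1$, return the reward $Y$. Otherwise return a uniform sign.

We condition throughout on the history before this step. By Lemma 6, $u$ is uniform and independent of $S$.

In the planted case, call the oracle's secret $\xi_j$, and let $e,e'$ be the two noise signs. The variables $S,u,\sigma,e,e'$ are independent. By (6), the constraint on $w$ reads $\chi(z_j(s))=\sigma e'$. Since $\mathbb E[\sigma e']=t/2$, the state has density $1+\frac t2\chi(z_j(s))$. It is also independent of $(S,e)$.

Again by (6), $Y=\operatorname{sign}(\rho_S)\chi_S(a\circ z_j(s))\,e$. The action depends only on the history, the state and the learner's coins, so

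$$\mathbb E[Y\mid s,a]=\frac{\rho(a\circ z_j(s))}{2\Lambda}.$$

The reward is therefore a sign with mean $\alpha_j\rho(a\circ z_j(s))$, as in $\mathcal M_j$.

In the random case, $y$ and $y'$ are independent uniform signs. Then $s$ is uniform and $Y$ is an independent uniform sign, as in $\mathcal M_{j-1}$. ∎

These lemmas give our second main result.

**Theorem 2.** *Assume (5). Suppose that a learner runs in time $T$ on instances of size $N=2^{512bc+2}$ and horizon $H$, where $TN^4\le2^{cH}$. Then $\mathrm{LPN}_{b^2c}$ can be solved in time $T\cdot N^{O(1)}$. This holds even if the learner may run episodes of its own.*

*Proof.* Given an environment, perform the following experiment.

1. Run the learner. Answer each request for an offline tuple with a fresh episode of uniformly random actions.
2. Run the resulting policy for $n=1600H^2/\alpha_1^2\le7N^4$ episodes.
3. Accept if its average total reward exceeds $\alpha_1/8$.

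If the learner or its policy exceeds the time limit or gives an invalid output, substitute a fixed action.

By Chebyshev's inequality, the average differs from the policy's value by $\alpha_1/8$ or more with probability at most $1/25$. So the experiment accepts $\mathcal M_0$ with probability at most $1/25$. By Lemma 7, an $\varepsilon$-optimal policy in $\mathcal M$ has value at least $\alpha_1/4$. So the experiment accepts $\mathcal M$ with probability at least $2/3-1/25$.

The experiment uses at most $T+n\le8TN^4$ episodes. Its runs in $\mathcal M$ and $\mathcal M_H$ can therefore be coupled to differ with probability at most

$$8TN^4\alpha_H\le8\cdot2^{c-K}\le1/25 .$$

It follows that the acceptance probability in $\mathcal M_H$ exceeds that in $\mathcal M_0$ by more than $1/2$.

Given an LPN oracle, randomize its secret, choose $j\in[H]$ uniformly, and run the experiment on the simulation of Lemma 8. The differences between consecutive hybrids telescope. Hence the acceptance probability in the planted case exceeds that in the random case by at least $1/(2H)$.

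Repeat this $O(H^2)$ times with fresh randomness. Compare the acceptance frequency with the one obtained from self-generated random labels. This identifies the case with probability at least $0.9$, which leaves room to approximate all rational probabilities by fair coins. Each run takes time $T\cdot N^{O(1)}$. ∎

**Corollary 1.**

*(a) If some learner runs in time $N^{O(1)}$, then $\mathrm{LPN}_\ell$ can be solved in time $2^{O(\sqrt{\ell\log\ell})}$.*

*(b) If some learner runs in time $2^{H^p}N^{\tau(H)}$, where $p$ is a constant and $\tau(H)=o(\sqrt{H/\log H})$, then $\mathrm{LPN}_\ell$ can be solved in time $2^{o(\ell/\log\ell)}$.*

*Proof.* Let $b\to\infty$ and take $H=\lceil b^2/\log_2b\rceil$.

For (a), take $c=\lceil2\log_2b\rceil$. Then (5) holds for large $b$, and $\log(TN^4)=O(bc)=o(cH)$. Theorem 2 gives time $2^{O(bc)}$, and $bc=\Theta(\sqrt{\ell\log\ell})$.

For (b), we may assume that $p$ is a positive integer. Take $c=b^{2p}$, so that (5) again holds for large $b$. Since $\sqrt{H/\log H}=\Theta(b/\log b)$,

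$$\log_2\big(TN^{O(1)}\big)\le c+O(bc)\cdot o(b/\log b)=o(cH).$$

So Theorem 2 applies, and $cH=\Theta(\ell/\log\ell)$.

In both parts, consecutive values of $\ell=b^2c$ have bounded ratio. Padding covers all other dimensions. ∎

**Running times.** Table 1 compares the bounds. The BVFT row applies the discounted guarantee of Xie and Jiang (2021), under their form of the coverage assumption, to a net of linear functions. It uses the usual embedding of a finite horizon into a discounted problem. That guarantee covers our hard instances, so their difficulty is computational.

| Method | Samples | Time |
|---|---|---|
| Least-squares value iteration | $C^{O(H)}\mathrm{poly}(N)$ | $C^{O(H)}\mathrm{poly}(N)$ |
| BVFT on a net | $\mathrm{poly}(N)$ | $N^{O(dH)}$ |
| Algorithm 2, any $H$ | $N^{O(\sqrt H)}$ | $N^{O(\sqrt H)}$ |
| Algorithm 2, $H\ge\ln^2N$ | $e^{O(H^{1/3}\log^{4/3}N)}$ | $e^{O(H^{1/3}\log^{4/3}N)}$ |
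| Any learner, if LPN needs time $2^{\Omega(\ell/\log\ell)}$ | unrestricted | not $N^{o(\sqrt{H/\log H})}$ |

*Table 1: The cost of learning with a linear $Q^*$ under pushforward concentrability.*

## 6 Previous Work

Classical guarantees for fitted value iteration assume approximate Bellman completeness (Munos and Szepesvári 2008; Chen and Jiang 2019). Without it, weaker notions of coverage do not give polynomial sample complexity (Wang, Foster, and Kakade 2021; Foster et al. 2022; Jia et al. 2024). Pushforward concentrability goes back to Munos (2003), and Xie and Jiang (2021) proved that it suffices statistically. Later tournaments select among an explicit list of candidates for policy evaluation (Liu et al. 2025; van der Laan, Syrgkanis, and Kallus 2026). Closest in aim to Lemma 3 is the work of Amortila, Cao, and Krishnamurthy (2024). They limit misspecification amplification to a constant factor, using a minimax problem over pairs of functions.

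Correcting a forecast separately within buckets of its own value is the recalibration technique of Zadrozny and Elkan (2001) and Kuleshov and Ermon (2017). Iterating such corrections against a family of tests is multicalibration (Hébert-Johnson et al. 2018), from which we take the loop of Algorithm 1. Multicalibration is known to give guarantees for many losses at once (Gopalan et al. 2022) and under covariate shift (Kim et al. 2022). Van der Laan and Kallus (2025) study calibration of value predictions. Our use of the growth of Chebyshev polynomials follows subexponential algorithms in supervised learning (Klivans and Servedio 2004; Kanade and Thaler 2014).

Kane et al. (2022, 2023) proved computational hardness for reinforcement learning with linear optimal values. Their processes are deterministic and have exponentially many reachable states, so their pushforward coefficient is exponential. Golowich, Moitra, and Rohatgi (2024) hid latent states behind noisy parities in order to separate exploration from prediction. We borrow that use of LPN, but our instances need no exploration and keep $Q^*$ exactly linear in public features. The duality in Lemma 5 is the one used for approximate degree (see Sherstov 2011). The pseudorandomness of noisy parities goes back to Blum et al. (1993).

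## 7 Discussion and Conclusion

**Where the square root comes from.** Tests of degree $k$ cost $N^{O(k)}$ time and limit the amplification to $N^{O(1/k)}$ per step. The total cost $N^{O(k+H/k)}$ is smallest at $k=\sqrt H$. The hard instances exhibit the same tradeoff. Their rewards are uncorrelated with polynomials of degree below $b$ in the features, under the uniform distribution, and they amplify by $2^c=N^{\Theta(1/b)}$ per step.

**What remains open.** The lower bounds are conditional on LPN, and they leave a factor $\sqrt{\log H}$ in the exponent. The hard instances have $H\le\log^2N$, polynomially many actions and inverse-polynomial accuracy. For much longer horizons, our results leave the running time between quasi-polynomial and $\exp(\tilde O(H^{1/3}))$. The reduction does not cover simulators that can revisit a state. We also do not know whether the time bound of Theorem 1 can be achieved with only polynomially many samples.

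**Conclusion.** With a linear optimal value function, pushforward concentrability makes offline reinforcement learning statistically easy. Under a subexponential hardness assumption on noisy parities, it does not make the problem solvable in polynomial time. Recalibrating each regression step lowers the exponent of the running time from $H$ to $\sqrt H$, and a substantially smaller exponent would give a faster algorithm for LPN.
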